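\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\off}{\mathrm{off}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\abs}{\mathrm{abs}}
\newcommand{\pre}{\mathrm{prec}}
\newcommand{\la}{\lambda}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{\bf Gap-free error bounds for the mixed precision preconditioned Jacobi method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobi's method for a real symmetric matrix $A$ can be started from eigenvectors computed in a low precision $\upsilon$ and run in a high precision $\omega$. Zhang and Bai proved that one sweep then squares the off-diagonal norm, up to roundoff, if the eigenvalues are well separated and no pivot is small. We first prove a one-sweep inequality that needs no hypothesis on the symmetric matrix $T$: a row-cyclic sweep leaves an off-diagonal norm of at most $12\sum_i i\,(t_{ii}-\la_i(T))$ plus roundoff, where the eigenvalues are in decreasing order. We then apply the low-precision preconditioner to shifted diagonal blocks on $L\le\lceil\log_2\log_2(1/\upsilon)\rceil$ levels. For every $A$, a single sweep afterwards leaves an off-diagonal norm of $O(\upsilon^2+L\omega)\|A\|$, with a constant that is polynomial in the order and independent of the spectrum. The original preconditioner admits no such bound. For separated eigenvalues we also obtain a quadratic bound with absolute constants for every cyclic order. The gap-free bound carries over to the one-sided Jacobi method.
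\end{abstract}

\section{Introduction}

Jacobi's method diagonalizes a real symmetric matrix by plane rotations \cite[\S 8.5]{GVL}. It is valued for its parallelism and its accuracy \cite{DV}. A sweep of $N=n(n-1)/2$ rotations on a matrix of order $n$ costs $O(n^3)$ operations, so it is important to know how much one sweep achieves.

Mixed precision preconditioning reduces the number of sweeps. Zhang and Bai \cite{ZB} compute the eigenvectors of $A$ in a low precision $\upsilon$ and orthogonalize them by the modified Gram--Schmidt (MGS) method in a high precision $\omega$. They then apply the row-cyclic Jacobi method to $T_0=\fl(Q^TAQ)$, where $Q$ is the orthogonalized matrix. Gao, Ma and Shao \cite{GMS} developed a related algorithm for the singular value decomposition (SVD). The accuracy of the eigenvalues and eigenvectors delivered by such methods is analyzed in \cite{HTWZ,ZTW}. Shao and Nakatsukasa \cite{SN} proposed a greedy pivoting rule for preconditioned matrices with clusters, and a nonsymmetric variant for simple eigenvalues is studied in \cite{BMP}.

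The theory behind these methods rests on spectral gaps. Wilkinson \cite{W} proved quadratic convergence for simple eigenvalues, with an absolute constant for the row-cyclic order and a constant of order $n$ for a general cyclic order. Multiple and clustered eigenvalues were treated by van Kempen \cite{vK} and Hari \cite{Hari}, and relative gaps by Mateja\v{s} \cite{Mat}. These are results in exact arithmetic, and each bound has a gap in its denominator. The gap-free rates known for greedy and random pivots \cite{GVL,DS} give only a constant factor per sweep. In floating point arithmetic, the main result of Zhang and Bai \cite[Theorems 4.3 and 4.4]{ZB} is
\begin{equation}\label{eq:ZB}
\|\off(T_N)\|_F\le\alpha\|\off(T_0)\|_F^2+O(\omega),\qquad \|\off(T_0)\|_F=O(\upsilon)\|A\|,
\end{equation}
where $\alpha$ is of the order of the reciprocal of the smallest eigenvalue gap $d(A)$. It assumes that $d(A)$ exceeds a multiple of $\upsilon\|A\|$, which they note is not always so in their own experiments. It also assumes that each of the $N$ pivots met during the sweep exceeds a certain threshold. Even then, the bound is of order $\upsilon^2\|A\|$ only if $d(A)$ is comparable to $\|A\|$.

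In this paper we remove both assumptions, as well as the dependence on $d(A)$. There are three results.
\begin{itemize}
\item[(i)] For every symmetric $T_0=(t_{ij})$, a computed row-cyclic sweep satisfies
\[
\|\off(T_N)\|_F\le 12\sum_{i=1}^n i\,\big(t_{ii}-\la_i(T_0)\big)+O(n^3\omega)\|T_0\|
\]
(Theorem \ref{thm:sweep}). Thus one sweep makes the residual as small as the eigenvalue error was before the sweep. This gives a bound for the method of \cite{ZB} for arbitrary spectra (Theorem \ref{thm:orig}).
\item[(ii)] If the same preconditioner is also applied to shifted diagonal blocks on $L\le\lceil\log_2\log_2(1/\upsilon)\rceil$ levels, then for every symmetric $A$ one sweep gives
\[
\|\off(T_N)\|_F\le c(n)\,(\upsilon^2+L\omega)\,\|A\|,
\]
where $c(n)$ is polynomial in $n$ and in the error constant of the eigensolver (Theorem \ref{thm:main}). This is the order that \eqref{eq:ZB} gives for the best separated spectra. Each further cycle gains another factor $O(\upsilon)$. The preconditioner has to be changed for this, since the original one can leave an off-diagonal norm of order $\upsilon\|A\|$ (Example \ref{ex}).
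\item[(iii)] Under the gap assumption of \cite{ZB}, the bound \eqref{eq:ZB} holds with $\alpha=8/d(T_0)$ for every cyclic order and with no condition on the pivots. Its rounding term is proportional to $\|\off(T_0)\|_F$ (Theorem \ref{thm:any}).
\end{itemize}

We use several earlier ideas. The recurrence for the entries of an annihilated row is Wilkinson's \cite{W}. Mascarenhas \cite{Mas} exploited the fact that rotations spread the diagonal, and showed that the diagonal converges for every order. Shifting a cluster and solving it anew is a device of Ogita and Aishima \cite{OA} and, in recursive form, of Dhillon and Parlett \cite{DP}. To our knowledge, the inequality in (i) and the choice of levels that reaches the exponent $2$ in (ii) are new.

Our notation is as follows. We take $n\ge2$ and write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $i$th column of the identity $I$ is $e_i$. For a symmetric matrix $T=(t_{ij})$, the eigenvalues are $\la_1(T)\ge\cdots\ge\la_n(T)$, the diagonal matrix that they form is $\Lambda(T)$, and $d(T)=\min_{i\ne j}|\la_i(T)-\la_j(T)|$. The matrix $\off(T)$ is $T$ with its diagonal set to zero. We put $\abs(T)=(T^2)^{1/2}$, whereas $|T|$ and inequalities between matrices are entrywise.

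Section \ref{sec:pre} collects known error bounds. Section \ref{sec:jac} analyzes one sweep, Section \ref{sec:mp} treats the mixed precision method, and Section \ref{sec:svd} treats the SVD. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We work in the standard model of floating point arithmetic without underflow or overflow \cite{Higham}. Only one triangle of a symmetric matrix is computed. We use the inequalities of Weyl and of Hoffman and Wielandt: for symmetric $T$ and $Y$,
\[
|\la_i(T+Y)-\la_i(T)|\le\|Y\|,\qquad \sum_i\big(\la_i(T+Y)-\la_i(T)\big)^2\le\|Y\|_F^2 .
\]

The \emph{Jacobi rotation} of $T$ in the plane $(p,q)$ is the rotation $J$, with cosine $c$ and sine $s$, $|s|\le c$, for which $(J^TTJ)_{pq}=0$. It is the identity if $t_{pq}=0$. The formulas of \cite[\S 8.5]{GVL} give the following.

\begin{lemma}\label{lem:rot}
Let $g=|t_{pp}-t_{qq}|$ and $\tau=|t_{pq}s/c|$. The Jacobi rotation moves $t_{pp}$ and $t_{qq}$ away from each other, each by $\tau$, and $|s/c|(g+\tau)=|t_{pq}|$. In particular, $|s|g\le|t_{pq}|$ and $s^2g\le\tau$.
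\end{lemma}

The next lemma collects the entrywise bounds in \cite[Lemmas 3.3--3.5]{ZB} and their proofs; see also \cite{DHT}. Here $\gamma=O(\omega)$ is the constant called $\tilde\gamma_4$ in \cite{ZB}. It does not depend on $n$.

\begin{lemma}\label{lem:fl}
In precision $\omega$, the computed cosine and sine have relative errors at most $\gamma$. One computed Jacobi step maps $T$ to $J^TTJ+Y$, where $J$ is the exact Jacobi rotation of $T$, the symmetric matrix $Y$ vanishes outside rows and columns $p$ and $q$, and $|Y|\le\gamma|J|^T|T||J|$.
\end{lemma}

These rows and columns of $T$ have Frobenius norm at most $2\|T\|$, and $\||J|\|\le\sqrt2$. Hence $\|Y\|_F\le4\gamma\|T\|$. Also, $Y$ has rank at most $4$. If $n^2\gamma\le1/3$, the iterates $T_k$ and errors $Y_k$ of a computed sweep therefore satisfy
\begin{equation}\label{eq:Y}
\|T_k\|\le2\|T_0\|,\qquad\|Y_k\|_F\le8\gamma\|T_0\|,\qquad\|Y_k\|_*\le16\gamma\|T_0\|.
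\end{equation}

Finally, let $Q=\pre(B)$ denote the preconditioner of \cite{ZB} for a symmetric matrix $B$ of order at most $n$. An eigensolver in precision $\upsilon$ returns eigenvalues $\hat\Lambda$, which we list in decreasing order, and eigenvectors $Z$. Then $Q$ is computed from $Z$ by MGS in precision $\omega$. For order one, $Q=1$. As in \cite[Lemma 2.2]{ZB}, the solver is assumed to be backward stable:
\begin{equation}\label{eq:solver}
B+E=\tilde Z\hat\Lambda\tilde Z^T,\qquad \tilde Z^T\tilde Z=I,\qquad \|E\|\le p(n)\upsilon\|B\|,\qquad\|Z-\tilde Z\|\le p(n)\upsilon,
\end{equation}
where $p(n)\ge1$ grows modestly and $E$ includes the errors of rounding the entries of $B$.

\begin{lemma}\label{lem:prec}
There is a number $\kappa\ge1$, bounded by a polynomial in $n$ and $p(n)$, such that the following holds if $\omega\le\upsilon\le1/\kappa$. To each $Q=\pre(B)$ corresponds an orthogonal $U$ with
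\begin{equation}\label{eq:prec}
\|U^TBU-\Lambda(B)\|_F\le\kappa\upsilon\|B\|.
\end{equation}
Let $Q$ be a direct sum of such preconditioners, of total order $n$, and let $U$ be the corresponding direct sum. Then the updates $T'=\fl(Q^TTQ)$ and $P'=\fl(PQ)$ in precision $\omega$ satisfy
\begin{equation}\label{eq:update}
\|T'-U^TTU\|_F\le\kappa\omega\|T\|,\qquad\|P'-PU\|_F\le\kappa\omega\|P\|.
\end{equation}
Moreover, $16N\gamma\le\kappa\omega$, and \eqref{eq:update} also holds for a computed sweep, with $U$ the product of its exact rotations.
\end{lemma}

\begin{proof}
Let $O(\cdot)$ hide polynomials in $n$ and $p(n)$. By \cite[Theorem 19.13]{Higham}, there is an orthogonal $U$ with $\|Q-U\|=O(\omega)$. By \cite[Lemma 4.1]{ZB}, $\|Z-Q\|=O(\upsilon)$. Hence $\|U-\tilde Z\|=O(\upsilon)$, and \eqref{eq:prec} follows from \eqref{eq:solver} and Weyl's inequality. The bounds \eqref{eq:update} follow from $\|Q-U\|=O(\omega)$ and the standard error bound for matrix products. After enlarging $\kappa$, the last assertion follows by summing the errors of the $N$ steps.
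\end{proof}

\section{One sweep of Jacobi's method in floating point arithmetic}\label{sec:jac}

In this section we introduce the quantity that replaces $\|\off(T)\|_F^2/d(T)$ and show that it bounds the result of a row-cyclic sweep. We then turn to general cyclic orders.

\subsection{A measure of the eigenvalue error}

For a symmetric matrix $T$ with eigenvalues $\la_i=\la_i(T)$, let $\Delta_k=\sum_{i\le k}(\la_i-t_{ii})$. These numbers are nonnegative by Schur's majorization theorem, and $\Delta_n=0$. Define
\begin{equation}\label{eq:Psi}
\Psi(T)=\sum_{k=1}^{n-1}\Delta_k=\sum_{i=1}^n i\,(t_{ii}-\la_i)=\sum_{i=1}^n\Big(\frac{n+1}2-i\Big)(\la_i-t_{ii}).
\end{equation}
We say that the spectrum is of \emph{type} $(m,w,d)$, where $d>0$, if it can be split into groups of at most $m$ consecutive eigenvalues, each of diameter at most $w$, with distance at least $d$ between different groups.

\begin{lemma}\label{lem:Psi}
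Let $T$ and $Y$ be symmetric.
\begin{itemize}
\item[\rm(a)] $|\Psi(T+Y)-\Psi(T)|\le n^{3/2}\|Y\|_F/\sqrt3$.
\item[\rm(b)] If $t_{11}\ge\cdots\ge t_{nn}$, then
\[
\Psi(T)\le(n-1)\sum_{i<j}\min\Big\{|t_{ij}|,\ \frac{t_{ij}^2}{t_{ii}-t_{jj}}\Big\},
\]
where a fraction with zero denominator is read as $+\infty$.
\item[\rm(c)] If the spectrum of $T$ is of type $(m,w,d)$, then
\[
\Psi(T)\le(2m-1)\|T-\Lambda(T)\|_F^2/d+n(m-1)w.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The coefficients in the last sum of \eqref{eq:Psi} have Euclidean norm at most $n^{3/2}/\sqrt{12}$. The vector of eigenvalues and the diagonal each move by at most $\|Y\|_F$.

(b) Let $(\pi_{ij})$ be the orthogonal projector onto the span of the first $k$ eigenvectors. Its trace is $k$, so $\Delta_k=2\sum_{i<j}\pi_{ij}t_{ij}-x$, where
\[
x=\sum_{i\le k}(1-\pi_{ii})|t_{ii}-t_{kk}|+\sum_{i>k}\pi_{ii}|t_{ii}-t_{kk}|.
\]
Since $\sum_{j\ne i}\pi_{ij}^2=\pi_{ii}(1-\pi_{ii})$, we have $|\pi_{ij}|\le1/2$ for $i\neq j$, and
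\[
x\ge\sum_{i<j}\pi_{ij}^2\big(|t_{ii}-t_{kk}|+|t_{jj}-t_{kk}|\big)\ge\sum_{i<j}\pi_{ij}^2(t_{ii}-t_{jj}).
\]
Thus $\Delta_k\le\sum_{i<j}\big(2\pi_{ij}t_{ij}-\pi_{ij}^2(t_{ii}-t_{jj})\big)$, and each term is at most the stated minimum.

(c) Write $T=V\Lambda(T)V^T$ with $V=(v_{ij})$ orthogonal. The matrix $(v_{ij}^2)$ is doubly stochastic, so
\[
\Delta_k=\sum_{i\le k<j}v_{ij}^2(\la_k-\la_j)+\sum_{j\le k<i}v_{ij}^2(\la_j-\la_k).
\]
Summing over $k$ gives $\Psi(T)\le\sum_{i,j}v_{ij}^2\,|i-j|\,|\la_i-\la_j|$. Pairs within a group contribute at most $n(m-1)w$. If $i$ and $j$ are $a\ge1$ groups apart, then
\[
|i-j|\le(a+1)m-1\le(2m-1)a\le(2m-1)|\la_i-\la_j|/d.
\]
It remains to note that $\sum_{i,j}v_{ij}^2(\la_i-\la_j)^2=\|T-\Lambda(T)\|_F^2$.
\end{proof}

Part (b) is close in spirit to \cite[Theorem 1]{SN}, which bounds each eigenvalue error by the largest of similar entrywise quantities.

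\subsection{The row-cyclic order with an arbitrary spectrum}

We need a version of $\Psi$ that ignores the order of the diagonal. For $x\in\mathbb R^n$ let $G(x)=\frac14\sum_{i,j}|x_i-x_j|$, and define
\[
\Gamma(T)=G(\la_1,\dots,\la_n)-G(t_{11},\dots,t_{nn}),\qquad \mu_i(T)=e_i^T\abs(T-t_{ii}I)\,e_i .
\]
Let $K=\diag(\frac{n+1}2-i)_{i=1}^n$. Since $\sum_iK_{ii}x_i=\frac12\sum_{i<j}(x_i-x_j)$, we have
\begin{equation}\label{eq:inv}
\Psi(T)=\Gamma(T)+\iota(T),\qquad\iota(T)=\sum_{i<j}\max\{t_{jj}-t_{ii},0\}.
\end{equation}
The two terms of $\Gamma(T)$ are the maxima of $\tr(KU^TTU)$ over orthogonal matrices $U$ and over permutation matrices $U$, respectively. As $\|K\|=(n-1)/2$, this gives
\begin{equation}\label{eq:lip}
|\Gamma(T+Y)-\Gamma(T)|\le(n-1)\|Y\|_* .
\end{equation}

The first lemma shows how $\Gamma$ decreases when rows are decoupled.

\begin{lemma}\label{lem:pinch}
Let $T'$ be obtained from $T$ by setting to zero the off-diagonal entries of the rows and columns with indices in a set $\cI$. Then
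$\sum_{i\in\cI}\mu_i(T)\le4\big(\Gamma(T)-\Gamma(T')\big)$.
In particular, $0\le\sum_{i=1}^n\mu_i(T)\le4\Gamma(T)$.
\end{lemma}

\begin{proof}
For real $x$ let $h(x)=\|T-xI\|_*-\|T'-xI\|_*$. Write $T-xI$ as the difference of its positive and negative parts, whose sum is $\abs(T-xI)$. Then the principal submatrix of $T-xI$ on the complement of $\cI$ has nuclear norm at most $\sum_{i\notin\cI}e_i^T\abs(T-xI)e_i$. Hence
\[
h(x)\ge\sum_{i\in\cI}\big(e_i^T\abs(T-xI)e_i-|t_{ii}-x|\big).
\]
Every term on the right is nonnegative. So $h\ge0$, and $h(t_{ii})\ge\mu_i(T)$ for $i\in\cI$. The numbers $t_{ii}$, $i\in\cI$, occur with their multiplicities among the eigenvalues of $T'$. Therefore
\begin{align*}
\sum_{i\in\cI}\mu_i(T)&\le\sum_jh(\la_j(T))+\sum_jh(\la_j(T'))\\
&=\sum_{i,j}|\la_i(T)-\la_j(T)|-\sum_{i,j}|\la_i(T')-\la_j(T')| .
\end{align*}
This equals $4(\Gamma(T)-\Gamma(T'))$, because $T$ and $T'$ have the same diagonal. For the last assertion take $\cI=\{1,\dots,n\}$.
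\end{proof}

The second lemma shows that entries joining close diagonal elements are small.

\begin{lemma}\label{lem:row}
Let $\cI$ be a set of indices with $i\notin\cI$ and $|t_{jj}-t_{ii}|\le R$ for all $j\in\cI$. Then
\[
\Big(\sum_{j\in\cI}t_{ij}^2\Big)^{1/2}\le\sqrt{\mu_i(T)}\,\Big(\sqrt R+2\sqrt{\Gamma(T)}\Big).
\]
\end{lemma}

\begin{proof}
Let $D=T-\off(T)$ and $f(x)=|x-t_{ii}|^{1/2}$, so that $(f(x)-f(y))^2\le|x-y|$. With $T=V\Lambda(T)V^T$, Lemma \ref{lem:pinch} gives
\[
\|f(T)-f(D)\|_F^2=\sum_{j,l}v_{jl}^2\big(f(\la_l)-f(t_{jj})\big)^2\le\sum_{j,l}v_{jl}^2|\la_l-t_{jj}|=\sum_j\mu_j(T)\le4\Gamma(T).
\]
For a unit vector $z$ supported on $\cI$, we obtain
\[
|z^TTe_i|=|z^T(T-t_{ii}I)e_i|\le\|f(T)z\|\,\|f(T)e_i\|\le\Big(\sqrt R+2\sqrt{\Gamma(T)}\Big)\sqrt{\mu_i(T)} .\qedhere
\]
\end{proof}

We can now bound the result of one sweep.

\begin{theorem}\label{thm:sweep}
Let $T_0$ be any real symmetric matrix, and let $T_{k+1}=J_k^TT_kJ_k+Y_k$ for $0\le k<N$. Here the planes are taken in the row-cyclic order, $J_k$ is the Jacobi rotation of $T_k$, and $Y_k$ is symmetric with $\|Y_k\|_*\le\xi$. Then
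\begin{equation}\label{eq:sweep}
\|\off(T_N)\|_F\le12\,\Psi(T_0)+14nN\xi .
\end{equation}
In particular, if $n^2\gamma\le1/3$, a sweep computed in precision $\omega$ satisfies \eqref{eq:sweep} with $\xi=16\gamma\|T_0\|$.
\end{theorem}

\begin{proof}
We may assume $\xi>0$, since the case $\xi=0$ follows by a limit. Put $\eta=\Psi(T_0)+nN\xi$.

\emph{Stage} $p$ consists of the steps in the planes $(p,p+1),\dots,(p,n)$. Let $s_{pq}$ and $\tau_{pq}$ be the quantities of Lemma \ref{lem:rot} at the step $(p,q)$. Let $\mathcal D_p$ be the map that sets to zero the off-diagonal entries in the first $p-1$ rows and columns. It commutes with the rotations of stage $p$. It does not increase the nuclear norm, being an average of similarities by diagonal sign matrices. Let $B_p$ and $F_p$ be the images under $\mathcal D_p$ of the iterates at the beginning and at the end of stage $p$. Then $B_1=T_0$ and $B_{p+1}=\mathcal D_{p+1}(F_p)$, which also defines $B_n$.

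\emph{Step 1: the decrease of $\Gamma$.} We follow $\Gamma$ from $B_1$ through $F_1,B_2,F_2,\dots$ to $B_n$. The rotation $(p,q)$ increases $|t_{pp}-t_{qq}|$ by $2\tau_{pq}$. By convexity, it does not decrease $|t_{pp}-t_{jj}|+|t_{qq}-t_{jj}|$ for any other $j$. So it lowers $\Gamma$ by at least $\tau_{pq}$. Each perturbation raises $\Gamma$ by at most $(n-1)\xi$, by \eqref{eq:lip}. The passage from $F_p$ to $B_{p+1}$ lowers $\Gamma$ by at least $\mu_p(F_p)/4$, by Lemma \ref{lem:pinch}. Since $\Gamma\ge0$, we get
\begin{equation}\label{eq:budget}
\Gamma(B_p)\le\Gamma_*,\qquad\Gamma(F_p)\le\Gamma_*,\qquad\sum_{p=1}^{n-1}\Big(\frac14\mu_p(F_p)+\sum_{q>p}\tau_{pq}\Big)\le\Gamma_*,
\end{equation}
where $\Gamma_*=\Gamma(T_0)+(n-1)N\xi$. By \eqref{eq:inv}, $\Gamma_*+\iota(T_0)+N\xi=\eta$. In particular, $\Gamma_*\le\eta$.

\emph{Step 2: the diagonal stays almost ordered.} Let $\ell_1\ge\cdots\ge\ell_n$ be the sorted diagonal of $T_0$. Since $\min_{j\le i}(T_0)_{jj}\le\ell_i\le\max_{j\ge i}(T_0)_{jj}$, we have $|(T_0)_{ii}-\ell_i|\le\iota(T_0)$. During the sweep, a diagonal entry moves by at most $\sum_{p<q}\tau_{pq}+N\xi$. Hence
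\begin{equation}\label{eq:diag}
|(T_k)_{ii}-\ell_i|\le\eta\qquad\text{for all $i$ and $k$}.
\end{equation}

\emph{Step 3: the near part of row $p$.} Fix $p$. Call $q>p$ \emph{near} if $\ell_p-\ell_q\le3\eta$, and \emph{far} otherwise. The far indices form a possibly empty interval $\{q_0,\dots,n\}$. By \eqref{eq:diag}, Lemma \ref{lem:row} applies to $F_p$ and the near indices with $R=5\eta$. As $(\sqrt5+2)^2<18$,
\begin{equation}\label{eq:near}
\sum_{q\text{ near}}(F_p)_{pq}^2\le18\,\eta\,\mu_p(F_p).
\end{equation}

\emph{Step 4: the far part of row $p$.} Let $q$ be far and $x=\ell_p-\ell_q>3\eta$. Let $b_q$ be the Euclidean norm of the entries $(j,q)$, $p\le j<q$, just before the step $(p,q)$. The earlier rotations of the stage act in planes $(p,j)$ with $j<q$, so they preserve this norm. Lemma \ref{lem:row}, applied to $B_p$ with $i=q$ and $R=x+2\eta$, gives
\[
b_q\le\sqrt{\mu_q(B_p)}\,\big(\sqrt{x+2\eta}+2\sqrt\eta\big)+(q-p-1)\xi .
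\]
By Lemma \ref{lem:rot} and \eqref{eq:diag}, $s_{pq}^2\le\tau_{pq}/(x-2\eta)$. The quotient $(\sqrt{x+2\eta}+2\sqrt\eta)/\sqrt{x-2\eta}$ decreases in $x$ and equals $\sqrt5+2$ at $x=3\eta$. So the distance $x$ cancels from the product:
\[
|s_{pq}|\,b_q\le\sqrt{18\,\tau_{pq}\,\mu_q(B_p)}+(q-p-1)\xi .
\]
Let $z_q$ be the norm of the entries $(p,j)$, $q_0\le j\le q$, just after the step $(p,q)$, and let $z_{q_0-1}=0$. The rotation annihilates the entry $(p,q)$ and replaces $t_{pj}$ by $ct_{pj}-st_{qj}$. Thus $z_q\le z_{q-1}+|s_{pq}|b_q+\xi$. We sum over $q$ and use the Cauchy--Schwarz inequality together with $\sum_q\mu_q(B_p)\le4\eta$ and $\sum_{q>p}(q-p)\le N$. This yields
\begin{equation}\label{eq:far}
z_n\le\Big(72\,\eta\sum_{q>p}\tau_{pq}\Big)^{1/2}+N\xi .
\end{equation}

\emph{Step 5: summation over the rows.} Let $y_p^2=\sum_{q>p}(F_p)_{pq}^2$. By \eqref{eq:near} and \eqref{eq:far},
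\[
y_p\le\Big(72\,\eta\Big(\frac14\mu_p(F_p)+\sum_{q>p}\tau_{pq}\Big)\Big)^{1/2}+N\xi .
\]
So \eqref{eq:budget} gives $(\sum_py_p^2)^{1/2}\le\sqrt{72}\,\eta+\sqrt n\,N\xi$.

Now consider the norm of the entries of $T_k$ that lie above the diagonal in rows whose stages are complete. Later rotations preserve it, and each perturbation increases it by at most $\xi$. The completion of stage $p$ adds $y_p^2$ to its square. Its final value, which is $\|\off(T_N)\|_F/\sqrt2$, is therefore at most $(\sum_py_p^2)^{1/2}+N\xi$. Hence
\[
\|\off(T_N)\|_F\le12\eta+\sqrt2(\sqrt n+1)N\xi\le12\,\Psi(T_0)+14nN\xi .
\]
The last assertion of the theorem follows from \eqref{eq:Y}.
\end{proof}

\begin{remark}
Take $\xi=0$. By \eqref{eq:Psi}, the theorem gives $\|\off(T_N)\|_F\le3n^2\max_i|(T_0)_{ii}-\la_i(T_0)|$. Now let the diagonal of $T_0$ be ordered. Then $\|T_0-\Lambda(T_0)\|_F^2\le2\|\off(T_0)\|_F^2$, so Lemma \ref{lem:Psi}(c) recovers quadratic convergence for simple and for multiple eigenvalues. The constants in \cite{W,Hari} are smaller where those results apply. Lemma \ref{lem:Psi}(b) says more, because it weighs each entry against its own diagonal gap and not against the smallest gap. This is the form used in Section \ref{sec:multi}.
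\end{remark}

\subsection{A general cyclic order with distinct eigenvalues}

For separated eigenvalues, the next theorem removes the pivot condition from \cite[Theorems 3.14 and 3.17]{ZB}. It also removes the factor $\sqrt{2N}$ that appears for general orders there and in \cite{W}. The diagonal need not be ordered.

\begin{theorem}\label{thm:any}
Let $d=d(T_0)>0$ and $\epsilon=\|\off(T_0)\|_F$. Suppose that $4\epsilon\le d$ and $1000n^2\gamma\|T_0\|\le d$. Then a sweep computed in precision $\omega$ in any cyclic order satisfies
\[
\|\off(T_N)\|_F\le\frac{8\epsilon+27\gamma\|T_0\|}{d}\;\epsilon .
\]
\end{theorem}

\begin{proof}
Let $E_k=\off(T_k)$. At step $k$, let $(p,q)$ be the plane, $a_k$ the modulus of the pivot, $s_k$ the exact sine, and $W_k=e_pe_q^T+e_qe_p^T$. Put $\zeta=9\gamma\|T_0\|/d<0.003$. Since $d\le2\|T_0\|$, we have $n^2\gamma\le1/500$. By \eqref{eq:Y} and Weyl's inequality, $d(T_k)\ge0.99d$.

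Suppose that $\|E_k\|_F\le1.1\epsilon$. By the Hoffman--Wielandt inequality, the diagonal entries of $T_k$ are at least $0.99d-\sqrt2\|E_k\|_F\ge0.6d$ apart. Lemmas \ref{lem:rot} and \ref{lem:fl} then give
\begin{gather*}
|s_k|\le a_k/(0.6d),\qquad |(T_{k+1})_{pq}|\le\gamma\big(a_k+4|s_k|\|T_0\|\big)\le\zeta a_k,\\
\|E_{k+1}\|_F^2\le(1+\sqrt2\gamma)^2\big(\|E_k\|_F^2-2a_k^2\big)+2\zeta^2a_k^2 .
\end{gather*}
By induction,
\[
\|E_k\|_F^2+2(1-\zeta^2)\sum_{j<k}a_j^2\le(1+\sqrt2\gamma)^{2k}\epsilon^2\le1.003\,\epsilon^2
\]
for all $k\le N$, so the supposition always holds. Each plane occurs once. Hence $\|\sum_ka_kW_k\|_F\le1.002\epsilon$, and the matrices $S_k=|s_k|W_k$ and $S=\sum_kS_k$ satisfy $\sigma:=\|S\|_F\le1.67\epsilon/d\le0.42$.

Let $M_k=(I+S_0)\cdots(I+S_{k-1})$, with $M_0=I$. Let $X_k$ agree with $|E_0|$ in the first $k$ pivot positions and their transposes, and vanish elsewhere. We claim that
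\[
|E_k|\le(1+\gamma)^kH_k,\qquad H_k=M_k^T\Big(|E_0|+\zeta\sum_{j<k}a_jW_j\Big)M_k-X_k .
\]
This is clear for $k=0$. Assume it for $k$. Since $M_{k+1}\ge I$, we have $H_{k+1}\ge\zeta a_kW_k$, which settles the diagonal and the current pivot positions. In all other positions, Lemma \ref{lem:fl} gives $|E_{k+1}|\le(1+\gamma)(I+S_k)|E_k|(I+S_k)$, and $X_{k+1}$ agrees with $X_k$. The claim follows, because $(I+S_k)X_k(I+S_k)\ge X_k$.

Finally, $X_N=|E_0|$ and $0\le M_N-I\le\sum_{j\ge1}S^j$, so $\|M_N-I\|\le\sigma/(1-\sigma)$. Therefore
\[
\|E_N\|_F\le1.002\Big(\frac1{(1-\sigma)^2}-1+\frac{1.002\,\zeta}{(1-\sigma)^2}\Big)\epsilon\le1.002\,(4.7\sigma+2.98\zeta)\,\epsilon,
\]
which implies the theorem.
\end{proof}

For the preconditioned matrix of \cite{ZB}, the second hypothesis follows from their gap assumption as soon as $\omega/\upsilon$ is below a constant multiple of $n^{-2}$.

\section{A gap-free mixed precision preconditioned Jacobi method}\label{sec:mp}

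In this section $A\ne0$ is a real symmetric matrix, $\kappa$ is the constant of Lemma \ref{lem:prec}, and $\omega\le\upsilon\le1/\kappa$. Since $16N\gamma\le\kappa\omega\le1$, Theorem \ref{thm:sweep} shows that every computed row-cyclic sweep satisfies
\begin{equation}\label{eq:sweepk}
\|\off(T_N)\|_F\le12\,\Psi(T_0)+14n\kappa\omega\|T_0\| .
\end{equation}

\subsection{The original preconditioner}

We first consider the method of \cite{ZB}, with the low-precision eigenvalues in decreasing order.

\begin{theorem}\label{thm:orig}
Let the spectrum of $A$ be of type $(m,w,d)$, let $Q=\pre(A)$, and let $T_0=\fl(Q^TAQ)$. Then one computed row-cyclic sweep gives
\[
\|\off(T_N)\|_F\le12(2m-1)\frac{(\kappa\upsilon\|A\|)^2}{d}+12n(m-1)w+35n^{3/2}\kappa\omega\|A\| .
\]
\end{theorem}

\begin{proof}
Bound $\Psi(U^TAU)$ by Lemma \ref{lem:Psi}(c) and \eqref{eq:prec}. By Lemma \ref{lem:Psi}(a) and \eqref{eq:update}, $\Psi(T_0)$ exceeds it by at most $n^{3/2}\kappa\omega\|A\|/\sqrt3$. Now apply \eqref{eq:sweepk} with $\|T_0\|\le2\|A\|$.
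\end{proof}

With this preconditioner, the spectrum cannot be eliminated from the bound.

\begin{example}\label{ex}
Let $A$ be the $3\times3$ tridiagonal matrix with unit diagonal and $a_{12}=a_{23}=\upsilon/2$. The output $Z=\hat\Lambda=I$ satisfies \eqref{eq:solver} and gives $T_0=A$. Let the sweep be exact. The first rotation has angle $\pi/4$ and leaves entries of modulus $\upsilon/\sqrt8$ in positions $(1,3)$ and $(2,3)$. The second has $|\tan2\theta|=\sqrt2$, so $s^2=(1-1/\sqrt3)/2$. It creates an entry of modulus $|s|\upsilon/\sqrt8$ in position $(1,2)$. The third preserves the norm of the first row. Thus
\[
\|\off(T_3)\|_F=|s|\upsilon/2>0.22\,\upsilon,
\]
which is not of order $\upsilon^2$. Since $\Psi(A)=\sqrt2\,\upsilon$, the example also shows that the constant $12$ in \eqref{eq:sweep} cannot be replaced by $1/7$.
\end{example}

\subsection{A multilevel preconditioner}\label{sec:multi}

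Let $\|A\|=1$ for the moment. By Lemma \ref{lem:Psi}(b), one sweep reaches the level $\upsilon^2$ if an entry joining diagonal elements at distance $g$ is $O(\upsilon\sqrt g+\upsilon^2)$. Preconditioning a shifted block whose diagonal has width $\delta$ makes its off-diagonal entries $O(\upsilon\delta)$. This suffices for all distances $g\ge\delta^2$ in the block. So the widths may be squared from one level to the next, and very few levels are needed.

For an integer $L\ge1$, put
\begin{equation}\label{eq:par}
\nu=4n\kappa\upsilon,\qquad\beta=\nu^{2^{-L}},\qquad\rho=\nu/\beta=\nu^{1-2^{-L}},\qquad r=2\kappa\omega\|A\| .
\end{equation}
The method is stated as Algorithm \ref{alg}. Only the eigensolver inside $\pre$ runs in precision $\upsilon$. A \emph{block} is an interval of indices. To \emph{sort} a block is to make its part of the diagonal nonincreasing, by a symmetric permutation of $T$ and the same permutation of the columns of $P$.

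\begin{algorithm}[htb]
\caption{Mixed precision Jacobi method with a multilevel preconditioner.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A symmetric matrix $A$, an integer $L\ge1$ and the parameters \eqref{eq:par}.
\STATE Set $Q=\pre(A)$, $T=Q^TAQ$ and $P=Q$.
\FOR{$j=1,2,\dots$}
\STATE Set $\varepsilon_0=\max\{\|\off(T)\|_F,\,2Lr/\rho\}$, and let $\{1,\dots,n\}$ be a single block.
\FOR{$l=1,\dots,L$}
\STATE Set $\varepsilon_l=\beta^{2^l-1}\varepsilon_0$ and $\delta_l=\varepsilon_l/\nu$.
\STATE Sort each block, and split it wherever $t_{ii}-t_{i+1,i+1}>\frac32\delta_l$.\label{line:split}
\STATE For each block $\cI$, set $Q_\cI=\pre(B_\cI)$, where $B_\cI=T(\cI,\cI)-t_{ii}I$ and $i=\min\cI$.
\STATE Set $Q=\bigoplus_\cI Q_\cI$, $T=Q^TTQ$ and $P=PQ$.
\ENDFOR
\STATE Sort each block.
\STATE Apply one row-cyclic sweep to $T$, and accumulate the rotations in $P$.\label{line:sweep}
\ENDFOR
\end{algorithmic}
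\end{algorithm}

The analysis uses only that line \ref{line:split} splits at every difference larger than $2\delta_l$ and at no difference smaller than $\delta_l$. So the thresholds and the test need not be computed accurately. An upper bound may be used for $\|A\|$ in $r$; it then replaces $\|A\|$ in the results.

The following lemma estimates $\Psi$ for the matrix that enters the sweep.

\begin{lemma}\label{lem:levels}
Let $\nu\le1/36$, and suppose that $\|T\|\le2\|A\|$ throughout one cycle of the outer loop. Then the matrix $T$ that enters line {\rm\ref{line:sweep}} satisfies
\[
\Psi(T)\le\Big(\frac94\,n\min\{L,n\}+\frac{n^{3/2}}{\sqrt3}\Big)\rho\,\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
The sequence $\varepsilon_l$ decreases, and for $1\le l\le L$ the definitions give
\begin{equation}\label{eq:seq}
\frac{\varepsilon_{l-1}^2}{\delta_l}=\rho\varepsilon_0=\varepsilon_L,\qquad
\frac{\varepsilon_{l-1}}{\delta_l}=\nu\beta^{-2^{l-1}}\le\sqrt\nu\le\frac16,\qquad Lr\le\frac{\varepsilon_L}2 .
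\end{equation}
By \eqref{eq:update}, each update of $T$ is a block diagonal orthogonal similarity followed by an error of Frobenius norm at most $r$.

We first show that, after level $l$, the off-diagonal entries inside the current blocks have Frobenius norm at most $\varepsilon_l$. This holds for $l=0$. Assume it for $l-1$. The diagonal entries of $B_\cI$ have modulus at most $2(|\cI|-1)\delta_l$. Hence
\[
\Big(\sum_\cI\|B_\cI\|^2\Big)^{1/2}\le2(n-1)\delta_l+\varepsilon_{l-1}\le2n\delta_l .
\]
By \eqref{eq:prec}, the norm in question is at most $2n\kappa\upsilon\delta_l+r=\varepsilon_l/2+r\le\varepsilon_l$.

Next fix $l$. Let $S$ be the matrix after line \ref{line:split} of level $l$, and let $T$ be the matrix that enters the sweep. Let $\Omega_l$ be the set of pairs $i<j$ that lie in one block of level $l-1$ but in different blocks of level $l$. All later permutations and similarities act within the blocks of level $l$. Thus
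\[
T=W^TSW+R,\qquad\|R\|_F\le Lr\le\varepsilon_{l-1}/2,
\]
where $W$ is orthogonal and block diagonal with respect to those blocks. It follows that
\[
2\sum_{(i,j)\in\Omega_l}t_{ij}^2\le\Big(\frac32\,\varepsilon_{l-1}\Big)^2 .
\]
Let $\cI$ be a block of level $l$ and $i\in\cI$. Then $t_{ii}$ is within $\varepsilon_{l-1}/2$ of a Rayleigh quotient of $S(\cI,\cI)$. So it is within $\frac32\varepsilon_{l-1}$ of the interval spanned by the diagonal of $S(\cI,\cI)$. For $(i,j)\in\Omega_l$, the splitting rule and \eqref{eq:seq} now give $t_{ii}-t_{jj}\ge\delta_l-3\varepsilon_{l-1}\ge\delta_l/2$. Therefore
\begin{equation}\label{eq:level}
\sum_{(i,j)\in\Omega_l}\frac{t_{ij}^2}{t_{ii}-t_{jj}}\le\frac94\,\frac{\varepsilon_{l-1}^2}{\delta_l}=\frac94\,\rho\varepsilon_0 .
\end{equation}

Every pair $i<j$ lies either in some $\Omega_l$ or in a final block, and the final blocks are sorted. So the whole diagonal of $T$ is nonincreasing. At most $\min\{L,n\}$ of the sets $\Omega_l$ are nonempty, since there are at most $n-1$ splits. Let $T'$ be $T$ with the off-diagonal entries inside the final blocks set to zero. Lemma \ref{lem:Psi}(b) and \eqref{eq:level} give $\Psi(T')\le\frac94n\min\{L,n\}\rho\varepsilon_0$. Since $\|T-T'\|_F\le\varepsilon_L=\rho\varepsilon_0$, Lemma \ref{lem:Psi}(a) completes the proof.
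\end{proof}

We arrive at the main theorem. Its hypotheses concern only $n$, the precisions and the number of steps.

\begin{theorem}\label{thm:main}
Let $A$ be any nonzero real symmetric matrix, let $\omega\le\upsilon$, and let $\nu=4n\kappa\upsilon\le1/36$. Let $T^{(j)}$ and $P^{(j)}$ be the matrices computed by Algorithm {\rm\ref{alg}} after $j$ sweeps, with $T^{(0)}$ the matrix of line {\rm1}. Put
\[
\chi=34n\min\{L,n\}+7n^{3/2},\qquad h_j=1+j(L+1).
\]
If $j\ge1$ and $h_j\kappa\omega\le1/2$, then
\begin{equation}\label{eq:main}
\|\off(T^{(j)})\|_F\le\chi\max\Big\{\nu^{1-2^{-L}}\|\off(T^{(j-1)})\|_F,\ 4L\kappa\omega\|A\|\Big\},
\end{equation}
and there is an orthogonal matrix $U$ with
\begin{equation}\label{eq:back}
\|U^TAU-T^{(j)}\|_F\le2h_j\kappa\omega\|A\|,\qquad\|P^{(j)}-U\|_F\le2h_j\kappa\omega .
\end{equation}
In particular, for $L=\lceil\log_2\log_2(1/\nu)\rceil$, the first sweep gives
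\begin{equation}\label{eq:one}
\|\off(T^{(1)})\|_F\le\chi\max\big\{16n\kappa^2\upsilon^2,\ 4L\kappa\omega\big\}\,\|A\| .
\end{equation}
\end{theorem}

\begin{proof}
Starting from $T=A$ and $P=I$, the algorithm performs exact permutations and $h_j$ updates that satisfy \eqref{eq:update}. Since $(1+\kappa\omega)^{h_j}<2$, we have $\|T\|\le2\|A\|$ and $\|P\|\le2$ after each update. Summing the errors gives \eqref{eq:back}.

In the $j$th sweep, the rounding term of \eqref{eq:sweepk} is at most $14nr\le7n\rho\varepsilon_0$. By Lemma \ref{lem:levels},
\[
\|\off(T^{(j)})\|_F\le\big(27n\min\{L,n\}+7n^{3/2}+7n\big)\rho\varepsilon_0\le\chi\rho\varepsilon_0 ,
\]
which is \eqref{eq:main}. For the stated value of $L$ we have $\beta\ge1/2$, so $\rho\le8n\kappa\upsilon$. By Lemma \ref{lem:prec}, $\|\off(T^{(0)})\|_F\le2\kappa\upsilon\|A\|$. This proves \eqref{eq:one}.
\end{proof}

\begin{remark}
For IEEE single and double precision, $\upsilon^2=32\omega$ and $L\le5$. For such a pair of precisions, \eqref{eq:back} and \eqref{eq:one} say that one sweep yields an eigendecomposition with backward error $O(\omega)\|A\|$, whatever the spectrum. For a general pair with $\omega<\upsilon$ and $\chi\rho<1$, the level $4\chi L\kappa\omega\|A\|$ is reached after at most
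\[
j=\Big\lceil\frac{\log(\upsilon/\omega)}{\log(1/(\chi\rho))}\Big\rceil
\]
sweeps, provided $h_j\kappa\omega\le1/2$.
\end{remark}

\begin{remark}
Each level costs $O(n^3)$ operations, and blocks of order one need no work. With $L$ levels, the first sweep reaches the order $\upsilon^{2-2^{-L}}$. With $L=1$, two sweeps reach the order $\upsilon^2+\omega$ in $O(n^3)$ operations in total.
\end{remark}

\section{A gap-free one-sided Jacobi method for the SVD}\label{sec:svd}

In this section $A$ is a nonzero real $m\times n$ matrix with $m\ge n$. A step of the one-sided Jacobi method computes the three inner products of two columns. It then applies the Jacobi rotation of this $2\times2$ Gram matrix to the two columns. The bounds in \cite[Section 5]{ZB} require $d(A^TA)$ to exceed a multiple of $\upsilon\|A\|^2$. The next theorem allows any singular values.

\begin{theorem}
Let $\omega\le\upsilon$, $\nu\le1/36$ and $L=\lceil\log_2\log_2(1/\nu)\rceil$. Run Algorithm {\rm\ref{alg}} on $\fl(A^TA)$ up to, but not including, its first sweep, and set $C_0=\fl(AP)$. Let $C_N$ be the result of one row-cyclic one-sided sweep in precision $\omega$. There is a number $c$, bounded by a polynomial in $m$, $n$ and $\kappa$, such that if $cL\omega\le1$, then
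\[
\|\off(C_N^TC_N)\|_F\le c\,(\upsilon^2+L\omega)\|A\|^2 .
\]
\end{theorem}

\begin{proof}
Let $O(\cdot)$ hide polynomials in $m$, $n$ and $\kappa$. Let $T$ be the matrix at which Algorithm \ref{alg} is stopped. As in the proof of Theorem \ref{thm:main}, $\Psi(T)=O(\upsilon^2+L\omega)\|A\|^2$, and there is an orthogonal $U$ with
\[
\|P-U\|=O(L\omega),\qquad\|T-U^TA^TAU\|=O(L\omega)\|A\|^2 .
\]
Hence $\|C_0^TC_0-T\|=O(L\omega)\|A\|^2$.

Let $C_k$ be the matrix after $k$ steps. For $k<N$, let $T_k$ be $C_k^TC_k$ with its $2\times2$ pivot submatrix replaced by the computed inner products, and let $T_N=C_N^TC_N$. By Lemma \ref{lem:fl}, the computed rotation is within $O(\omega)$ of the exact Jacobi rotation $J_k$ of $T_k$. So $\|C_{k+1}-C_kJ_k\|=O(\omega)\|C_k\|$, and $\|C_k\|\le2\|A\|$ if $c$ is large enough. Also, $\|T_k-C_k^TC_k\|=O(\omega)\|A\|^2$. Therefore
\[
\|T_{k+1}-J_k^TT_kJ_k\|_*=O(\omega)\|A\|^2 .
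\]
Lemma \ref{lem:Psi}(a) gives $\Psi(T_0)=O(\upsilon^2+L\omega)\|A\|^2$, and Theorem \ref{thm:sweep} completes the proof.
\end{proof}

Like the bounds of \cite{ZB}, this one is normwise. It makes no claim about the relative accuracy of small singular values.

\section{Conclusions}\label{sec:con}

We have shown that the off-diagonal norm after a row-cyclic Jacobi sweep is bounded, for every symmetric matrix, by a weighted sum of the eigenvalue errors before the sweep. With a few levels of shifted low-precision preconditioning, this gives the one-sweep bound of Zhang and Bai at its best order $\upsilon^2$, with no gap and no condition on the pivots. Our polynomial factors are worst-case estimates. They are too large to be informative for large $n$ in single precision, and we have not tested the practical speed of Algorithm \ref{alg}. It remains open whether the exponent $2$ can be reached in one sweep with a number of levels that does not depend on $\upsilon$.

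\end{document}
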